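\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathbb{KL}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Graph-Structured Sparse Recovery with a Hidden Design Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a sparse vector can be recovered by a decoder that knows the distribution of the rows of the design matrix but never sees the matrix. Consider any weighted graph model with sparsity $s$ and set of supports $\M$, and put $H=s+\log|\M|$. Under the best normalized row distribution, the minimax squared error is of order $\sigma^2H^3/n$, with no logarithmic gap, for sample sizes $n$ from linear to exponential in $H$. An observed design allows $\sigma^2H/n$. For separated two-level ensembles of $e^h$ signals, independent entries give sample complexity $\Theta(h^3)$. This becomes $\exp(\Theta(\sqrt{h\log h}))$ if the entries are sub-Gaussian, and $\exp(\Theta(h))$ for classification.
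\end{abstract}

\section{Introduction}
Structure in the support of a sparse vector reduces the number of measurements needed to estimate it. If the support has size $s$ and belongs to a known family $\M$, then $O(s+\log|\M|)$ Gaussian measurements suffice, as shown by Baraniuk and others~\cite{BCDH}. Hegde and others~\cite{HIS} introduced a broad class of such families, the weighted graph models, together with a fast recovery algorithm. Barik, Honorio and Tawarmalani~\cite{BHT} then proved a lower bound of $\Omega(\log|\F|)$ samples for certain finite ensembles $\F$ in these models.

The proof in~\cite{BHT} integrates the design matrix out of the likelihood. It therefore concerns a decoder that sees only the responses. Barik and Honorio~\cite{BH} pointed this out and went on to treat an observed design. We stay with the original setting and ask: \emph{can a structured sparse vector be recovered without seeing the design matrix, and at what cost?} With the i.i.d.\ entries of~\cite{BHT} no number of samples is enough, because permuting the coordinates of the signal leaves the law of the data unchanged. Other row distributions can break this symmetry. We show that under the best of them the sample complexity is the \emph{cube} of the usual one, on every graph. We also show that independent sub-Gaussian entries need superpolynomially many samples, however their laws are chosen.

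Our observation model is known in statistics as unlinked linear regression. Azadkia and Balabdaoui~\cite{AB} study estimation in fixed dimension, and Balabdaoui and others~\cite{BSS} study identifiability. In the easier problem of shuffled regression, the matrix is known and only the order of the responses is lost~\cite{UHV}. Results there include thresholds for recovering the order~\cite{PWC,LWX}, sparse versions~\cite{ZL}, and conditions for recovering the coefficients~\cite{HSS,GWX}. In particular, Hsu and others~\cite{HSS} show that Gaussian rows in dimension $d$ require a signal-to-noise ratio $\Omega(\min\{1,d/\log\log n\})$. To our knowledge, the high dimensional minimax error under the best design was not known in either problem. Theorem~\ref{thm:main} gives it for both. Its converse bounds the information carried by an unordered sample. For finite alphabets this is the permutation channel of Makur~\cite{Makur} and Tang and Polyanskiy~\cite{TP}, which carries $O(\log n)$ nats. For real inputs, we find that the cube root of the energy takes over.

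Section~\ref{sec:model} defines the observation model and Section~\ref{sec:wgm} recalls the sparsity model. Section~\ref{sec:results} contains the theorems and the proof of the main one. Examples follow in Section~\ref{sec:examples} and open questions in Section~\ref{sec:conclusion}. The remaining proofs are in the appendix.

\section{Linear Prediction Model}
\label{sec:model}
An unknown $\beta\in\R^d$ generates
\begin{align}
y=X\beta+e,\qquad z_i=f(y_i),\qquad e\sim\mathcal N(0,\sigma^2I_n),\quad \sigma>0 .
\end{align}
The rows of $X$ are i.i.d.\ copies of a vector $x$ with law $P$, and are independent of $e$. The decoder receives $P$ and $z$, but not $X$. We call $P$ the \emph{design}. Like a sensing matrix, $P$ may be constructed at random, independently of $\beta$. Probabilities then include this draw. Since enlarging $X$ reduces the effect of noise, a normalization is needed.

\begin{defn}
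A design is \emph{admissible} if $\E\,xx^\top\preceq I_d$, where the expectation includes the draw of $P$. It is a \emph{product design} if, under every realization of $P$, the coordinates $x_j$ are independent and centered with variance at most $1$. A product design is \emph{sub-Gaussian} if every realization also satisfies $\E e^{tx_j}\le e^{t^2/2}$ for all $j$ and all real $t$.
\end{defn}
The standard Gaussian design belongs to all three classes. Throughout, logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive constants whose values may change. In proofs we rescale so that $\sigma=1$.

\subsection{Linear Regression}
Here $z=y$. The data are an i.i.d.\ sample from one distribution on the real line, from which all of $\beta$ must be inferred. Their order carries no information, since it can be regenerated by a uniform shuffle. Lower bounds for a decoder that is given $P$, $X$ and the multiset $\{y_1,\dots,y_n\}$ therefore apply to our decoder too.

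\subsection{Classification}
Here $z_i=\sign(y_i)$. The number of positive labels is a sufficient statistic, so $\beta$ must be inferred from the bias of a single coin.

\section{Weighted Graph Model (WGM)}
\label{sec:wgm}
Let $G$ be a graph on $[d]=\{1,\dots,d\}$ with nonnegative integer edge weights.
\begin{defn}[\cite{HIS}]
The $(G,s,g,B)$-WGM is the family $\M$ of vertex sets of those forests in $G$ that have $s$ vertices, $g$ components and total weight at most $B$.
\end{defn}
We assume $\M\ne\emptyset$ and write
\begin{align*}
\Sigma=\{\beta\in\R^d:\ \supp\beta\subseteq S\text{ for some }S\in\M\},\qquad H=s+\log|\M| .
\end{align*}
When a Gaussian design is observed and $n\ge CH$, least squares over $\Sigma$ has squared error $O(\sigma^2H/n)$. This is our benchmark. Our proofs use only that $\M$ is a family of $s$-element sets, so no condition on $G$ is needed.

We also use the two-level signals of~\cite{BHT}, rescaled to a constant signal-to-noise ratio.
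\begin{defn}
For $0<\delta<1$, a \emph{$\delta$-ensemble} is a set $\F$ of at least $e^{\delta s}$ vectors with supports in $\M$ and nonzero entries in $\{\sigma/\sqrt s,\ (1+\sqrt2)\sigma/\sqrt s\}$, any two of which differ in at least $\delta s$ coordinates.
\end{defn}
Every model contains a $\frac18$-ensemble, by the Gilbert--Varshamov bound applied on one support.

\section{Main Results}
\label{sec:results}
We first optimize over all admissible designs, and then restrict to independent entries.

\subsection{General Designs}
\begin{thm}
\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for linear regression on every WGM with $H\ge C$, whenever $CH\le n\le e^{H/1000}$.
\begin{enumerate}
\item[(a)] For every admissible design and every decoder, some $\beta\in\Sigma$ satisfies
\[ \mathbb P\big(\|\hat\beta-\beta\|^2\ge c\,\sigma^2H^3/n\big)\ge\tfrac12 . \]
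This remains true for any fixed or random matrix with $\E X^\top X\preceq nI_d$, if the decoder is given $X$ and the multiset of responses.
\item[(b)] There are an admissible design and a decoder such that every $\beta\in\Sigma$ satisfies
\[ \mathbb P\big(\|\hat\beta-\beta\|^2\le C\sigma^2H^3/n\big)\ge\tfrac9{10} . \]
\end{enumerate}
\end{thm}

\begin{remark}
No bound on $\|\beta\|$ is assumed. Within the stated range, error $\varepsilon$ costs $\Theta(\sigma^2H^3/\varepsilon^2)$ samples. Moreover, once the pairing of rows and responses is lost, revealing the rows improves the optimal error by at most a constant factor.
\end{remark}

\begin{proof}
There are four steps. The first two bound the information in the data and construct a hard prior, which gives (a). The last two construct a design and a decoder for (b).

\paragraph{Bound on the mutual information}
For $u\in\R^n$, let $R_u$ be the law of the multiset $\{u_i+e_i\}_{i\le n}$.
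\begin{lemma}
\label{lem:info}
For every $n$ and every $T\ge1$ there is a probability law $Q$ such that, for all $u\in\R^n$,
\[ \KL(R_u\|Q)\le 9T+\frac{27\|u\|^2}{T^2}+2\log(n+1). \]
\end{lemma}
The proof rounds each $u_i$ at random to the grid $\{\pm k^2/T\}$. A rounded multiset of energy $T^3$ is then essentially a partition of $T^5$ into fourth powers. There are only $e^{O(T)}$ of these, by the classical generating function bound~\cite{HR}.

Let $\beta$ be random, independent of $(P,X)$, with $\|\beta\|\le r$. Then $\E\|X\beta\|^2\le nr^2$. Mutual information is at most the average divergence from any fixed law, so
\begin{align}
\label{eq:info}
\mathbb I:=\mathbb I\big(\beta;\,P,X,\{y_i\}\big)\le \E\,\KL(R_{X\beta}\|Q)\le 9T+\frac{27nr^2}{T^2}+2\log(n+1).
\end{align}

\paragraph{Constructing a restricted ensemble}
Distinct supports may overlap almost entirely. To make use of all of $\log|\M|$, we let the weights depend on the support.
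\begin{lemma}
\label{lem:prior}
There is a probability law on $\{\beta\in\Sigma:\|\beta\|\le1\}$ under which every ball of radius $\frac14$ has mass at most $e^{-H/60}$.
\end{lemma}
Take $T=H/10^4$ and scale this law by $r=(T^3/n)^{1/2}$. The distance form of Fano's inequality~\cite{DW} states that if every ball of radius $t$ has prior mass at most $p$, then $\mathbb P(\|\hat\beta-\beta\|\le t)\le(\mathbb I+\log2)/\log(1/p)$. For $H\ge10^4$, equation~\eqref{eq:info} thus gives
\[ \mathbb P\big(\|\hat\beta-\beta\|\le r/4\big)\le\frac{0.0036H+0.002H+3\log2}{H/60}<\frac12 . \]
This proves (a).

\paragraph{Constructing the design}
We make each response carry the index of its row, as is done with headers in unordered storage~\cite{HSRT}. The index is written in units of an unknown linear function of $\beta$, and a pilot row measures that unit.

Let $m=\lceil C_1H\rceil$ and draw $a_0,a_1,\dots,a_m$ independently from $\mathcal N(0,I_d)$.
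\begin{lemma}
\label{lem:spread}
If $C_1$ is a large absolute constant, then with probability at least $0.99$ every $v\in\Sigma-\Sigma$ satisfies $|\langle a_k,v\rangle|\ge\|v\|/4$ for at least $m/4$ indices $k\in[m]$.
\end{lemma}
Put $\kappa=10^4$ and $A^2=n/(320\kappa^4m^3)$. The law $P$ gives probability $10/n$ to each of the vectors
\[ A\big(\kappa^2(m+k)a_0+a_k\big)\quad(\text{type }k\in[m]),\qquad 4A\kappa^2m\,a_0\quad(\text{pilot}), \]
and the remaining probability to $0$. This is possible for $n\ge20m$. The design is admissible because $\E xx^\top\preceq(20m/n)\,16A^2\kappa^4m^2I_d=I_d$.

Let $\tau=A\kappa^2\langle a_0,\beta\rangle$. A response of type $k$ equals $(m+k)\tau+A\langle a_k,\beta\rangle+e_i$, and a pilot response equals $4m\tau+e_i$. Call a sample of type $k$ \emph{wild} if $|e_i|>\kappa$ or $|\langle a_k,\beta\rangle|>\kappa\|\beta\|$, and \emph{tame} otherwise. Consider the following events.
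\begin{enumerate}
\item[E1.] $|\langle a_0,\beta\rangle|\ge\|\beta\|/100$, that is, $A\|\beta\|\le100|\tau|/\kappa^2$.
\item[E2.] $|e_i|\le m$ for all $i$, and $|\langle a_k,\beta\rangle|\le m\|\beta\|$ for all $k\in[m]$.
\item[E3.] The pilot occurs, and all pilot samples have $|e_i|\le\kappa$.
\item[E4.] At most $m/100$ types fail to occur, and at most $m/100$ samples are wild.
\end{enumerate}
By Gaussian estimates and Markov's inequality, their failure probabilities are at most $0.01$, $2(n+m)e^{-m^2/2}$, $e^{-10}+10/\kappa^2$ and $100e^{-10}+2000/\kappa^2$. With probability at least $0.9$, all four hold along with the conclusion of Lemma~\ref{lem:spread}. We assume this from now on.

\paragraph{Decoding}
Let $y^*$ be the response of largest modulus, and put $\hat\tau=y^*/(4m)$. By E1 and E2, non-pilot responses have modulus at most $2.5m|\tau|+m$, while pilot responses are within $m$ of $4m\tau$. Hence $\big||\hat\tau|-|\tau|\big|\le\frac14$. If $|\hat\tau|\le\kappa^2$ we output $\hat\beta=0$. By E1 the error is then at most $101/A$.

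Otherwise $y^*$ is a pilot response, and $|\hat\tau-\tau|\le\kappa/(4m)$ by E3. Every tame sample of type $k$ then satisfies
\begin{align}
\label{eq:tame}
\big|y_i-(m+k)\hat\tau-A\langle a_k,\beta\rangle\big|\le2\kappa,\qquad A|\langle a_k,\beta\rangle|\le|\tau|/100 .
\end{align}
It therefore lies in the open interval $I_k$ of radius $|\hat\tau|/2$ about $(m+k)\hat\tau$. These intervals are disjoint, and they contain no response from a pilot or zero row.

Let $b_k$ be the response nearest to $(m+k)\hat\tau$, minus $(m+k)\hat\tau$. By E4, for all but $3m/100$ values of $k$, type $k$ has a tame sample and $I_k$ contains no wild one. For these $k$, equation~\eqref{eq:tame} gives $|b_k-A\langle a_k,\beta\rangle|\le2\kappa$. We output any $\hat\beta\in\Sigma$ that satisfies this inequality for all but $3m/100$ indices. One exists, namely $\beta$. Now $A|\langle a_k,\hat\beta-\beta\rangle|\le4\kappa$ for all but $6m/100$ indices, so Lemma~\ref{lem:spread} gives $\|\hat\beta-\beta\|\le16\kappa/A$. In both cases the squared error is $O(m^3/n)$, which proves (b).
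\end{proof}

\subsection{Designs with Independent Entries}
The design above has dependent coordinates, is normalized only on average over $P$, and uses an exhaustive search. All three features can be removed if $H$ is replaced by $s\log d$.

\begin{thm}
\label{thm:product}
There is an absolute constant $C$ with the following property. For linear regression with $d\ge2$ and $Cs\log d\le n\le d^s$, there are a random product design and a decoder using $\mathrm{poly}(n,d)$ arithmetic operations such that, for every $s$-sparse $\beta\in\R^d$, with probability at least $\frac9{10}$,
\[ \supp\hat\beta\subseteq\supp\beta\qquad\text{and}\qquad\|\hat\beta-\beta\|^2\le s\|\hat\beta-\beta\|_\infty^2\le C\sigma^2\frac{(s\log d)^3}{n}. \]
\end{thm}
\begin{proof}[Proof sketch]
Each column is usually zero and otherwise takes one of $O(\log d)$ large values, which serve as its signature. The decoder looks for a dilated copy of each signature among the responses, much as in group testing with superimposed codes~\cite{KS}. The appendix gives the full proof.
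\end{proof}

On two-level ensembles, independent entries achieve the cube law in every model. They cannot do so with sub-Gaussian tails. For a class of designs, let $n^*$ be the least $n$ at which some design in the class and some decoder identify a uniformly random $\beta\in\F$ with probability at least $\frac12$.

\begin{thm}
\label{thm:ensemble}
Fix $\delta$ and let $s$ be large enough in terms of $\delta$. Let $\F$ be a $\delta$-ensemble in any WGM, and put $h=\log|\F|$. With constants depending only on $\delta$:
\begin{enumerate}
\item[(a)] For linear regression with product designs, or with admissible designs, $n^*=\Theta(h^3)$.
\item[(b)] For linear regression with sub-Gaussian product designs, $n^*=\exp\big(\Theta(\sqrt{h\log h})\big)$, provided $h\le s^{3/2}$.
\item[(c)] For classification with product designs, or with arbitrary designs, $n^*=\exp(\Theta(h))$.
\end{enumerate}
Each upper bound is attained by a nonrandom $P$, with success probability at least $\frac9{10}$ for every $\beta\in\F$.
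\end{thm}
The proof is in the appendix. Since $|\F|\le(2d)^s$, the condition in (b) holds whenever $2d\le e^{\sqrt s}$.

\section{Specific Examples}
\label{sec:examples}
In this section, \emph{optimal error} means the squared error in the sense of Theorem~\ref{thm:main}, for $H$ and $n$ in the range stated there.

\subsection{Tree-structured sparsity model}
A binary tree has at most $4^s$ subtrees with $s$ vertices that contain the root. Thus $H=\Theta(s)$, and $h=\Theta(s)$ for every $\frac18$-ensemble.
\begin{cor}
For binary tree sparsity the optimal error is $\Theta(\sigma^2s^3/n)$. Identifying a member of a $\frac18$-ensemble takes $\Theta(s^3)$ samples with independent entries, and $\exp(\Theta(\sqrt{s\log s}))$ samples with independent sub-Gaussian entries.
\end{cor}
None of these quantities involves $d$. Removing a factor $\log d$ from $H$ now saves a factor $\log^3d$ in samples.

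\subsection{Block sparsity model}
If the support consists of $K$ out of $N$ disjoint blocks of size $J$, then $H=KJ+\log\binom NK$.
\begin{cor}
For block sparsity the optimal error is $\Theta\big(\sigma^2(KJ+K\log\frac NK)^3/n\big)$.
\end{cor}
The case $J=1$ is ordinary sparsity. For $s\le d^{0.99}$ its optimal error is $\Theta(\sigma^2(s\log d)^3/n)$, which Theorem~\ref{thm:product} attains in polynomial time. The case $K=N$ is unstructured regression, with optimal error $\Theta(\sigma^2d^3/n)$. In particular, in shuffled regression with $n=O(d)$, no normalized design can guarantee a small constant relative error until the signal-to-noise ratio is of order $d^2$.

\section{Concluding Remarks}
\label{sec:conclusion}
Recovery from the responses alone is possible in every weighted graph model, and its cost is the cube of $s+\log|\M|$. For classification the cost is exponential. We leave two questions open. For product designs and arbitrary real coefficients, our bounds are $H^3$ and $(s\log d)^3$, which do not match for small models such as trees. Also, Theorems~\ref{thm:main}(b) and~\ref{thm:product} hold for each fixed signal with high probability over $P$. We do not know whether one $P$ achieves the same rates for all of $\Sigma$ at once.

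\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:info}}
\begin{proof}
Put $p_k=\sign(k)k^2/T$ for $k\in\mathbb Z$. Round each $u_i$ independently to one of its two neighboring grid points, so that the result $\tilde u_i$ has mean $u_i$. Let $\tilde R_u=\E R_{\tilde u}$.

\paragraph{Cost of rounding}
By symmetry, suppose $p_k\le u_i<p_{k+1}$ with $k\ge0$. Write $\Delta=p_{k+1}-p_k$, $\xi=\tilde u_i-u_i$ and $v=\E\xi^2$. If $k=0$, then $\Delta\le1$ and $v\le u_i/T$. If $k\ge1$, then $\Delta^2\le9k^2/T^2\le9u_i/T$ and $v\le\Delta^2/4$. Let $D_i$ be the divergence $\KL(\mathcal N(0,1)\,\|\,\text{law of }\xi+e_i)$.

Suppose $\Delta\le1$. The density ratio $\ell(t)=\E e^{\xi t-\xi^2/2}$ is at least $e^{-1/2}$ by Jensen's inequality. With $Z\sim\mathcal N(0,1)$ and $\xi'$ an independent copy of $\xi$,
\[ D_i\le\E\frac1{\ell(Z)}-1=\E\frac{(\ell(Z)-1)^2}{\ell(Z)}\le e^{1/2}\big(\E e^{\xi\xi'}-1\big)\le2v^2 . \]
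The last step uses $\E\xi=0$ and $e^t\le1+t+t^2$ for $|t|\le1$. If instead $\Delta>1$, convexity of the divergence gives $D_i\le v/2\le\Delta^4/8$. In every case $D_i\le11u_i^2/T^2$. Summing over $i$ and then forgetting the order, we get
\begin{align}
\label{eq:round}
\KL(R_u\|\tilde R_u)\le11\|u\|^2/T^2 .
\end{align}

\paragraph{Counting the rounded multisets}
A multiset of $n$ grid points is determined by the multiplicities $N=(N_k)_{k\ne0}$. Write $R_N$ for the law of its noisy version, and set
\[ \pi(N)=(n+1)^{-2}\prod_{|k|\ge2}\big(1-e^{-(k/T)^4}\big)e^{-N_k(k/T)^4}. \]
This is a product of uniform laws for $N_{\pm1}$ and geometric laws for the rest, so $\sum_N\pi(N)\le1$. Let $Q$ be the normalization of $\sum_N\pi(N)R_N$. We have
\[ -\sum_{|k|\ge2}\log\big(1-e^{-(k/T)^4}\big)\le-2T\int_0^\infty\log(1-e^{-t^4})\,dt=2\Gamma(\tfrac54)\zeta(\tfrac54)T\le9T. \]
If $u_i$ can be rounded to $p_k$ with $|k|\ge2$, then $|u_i|\ge(|k|-1)^2/T\ge k^2/(4T)$, so $(k/T)^4\le16u_i^2/T^2$. Every possible outcome $N$ of the rounding thus has $\pi(N)\ge e^{-V}$, where $V=2\log(n+1)+9T+16\|u\|^2/T^2$. It follows that $\tilde R_u\le e^VQ$ as measures, and so $\KL(R_u\|Q)\le\KL(R_u\|\tilde R_u)+V$. Now apply~\eqref{eq:round}.
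\end{proof}

\subsection*{Proof of Lemma~\ref{lem:prior}}
We give each coordinate energy proportional to the information it reveals about the support. This is in the spirit of power allocation for superposition codes~\cite{JB}. A related link between the size of a set family and its geometry appears in~\cite{BS}.
\begin{proof}
Let $L=\log|\M|$. If $L<80s$, take the uniform law on the unit ball of one support. A ball of radius $\frac14$ has mass at most $4^{-s}\le e^{-H/60}$.

Suppose $L\ge80s$. Draw $S=\{i_1<\dots<i_s\}$ uniformly from $\M$, and let $q_j(S)$ be the conditional probability of $i_j$ given $i_1,\dots,i_{j-1}$. Then $\prod_jq_j(S)=e^{-L}$. Hence the vector $\beta^S$ with entries
\[ \beta^S_{i_j}=\sqrt{L^{-1}\log(1/q_j(S))} \]
and zeros elsewhere has norm one. Our prior is the law of $\beta^S$.

Fix a ball of radius $\frac14$ with center $v$. We may assume $\|v\|\le\frac54$, so that $U=\{i:v_i^2\ge1/(16s)\}$ has at most $25s$ elements. Suppose $\beta^S$ is in the ball. For $i\in S\setminus U$, either $(\beta^S_i)^2<1/(4s)$ or $|v_i|\le\beta^S_i/2$. Therefore
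\[ \sum_{i\in S\setminus U}(\beta_i^S)^2\le\tfrac14+4\|\beta^S-v\|^2\le\tfrac12,\qquad\text{that is,}\qquad\prod_{j:\,i_j\notin U}q_j(S)\ge e^{-L/2}. \]
Now fix the set $S\cap U$ and the positions $j$ that its elements occupy. There are at most $2^{26s}$ choices. Over all $S$ consistent with one choice, the products above sum to at most $1$. Indeed, each product is the probability of obtaining $S$ when the fixed positions are forced and the others are drawn in turn from their conditional laws. So the ball contains $\beta^S$ for at most $2^{26s}e^{L/2}$ sets $S$. Its mass is at most $2^{26s}e^{-L/2}\le e^{-L/4}\le e^{-H/60}$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:spread}}
\begin{proof}
Fix $U=S\cup S'$ with $S,S'\in\M$, and a $\frac1{24}$-net of the unit sphere of $\R^U$ with at most $49^{2s}$ points. For $m\ge2s$, the matrix with rows $a_k$ restricted to $U$ has norm at most $3\sqrt m$, except with probability $e^{-m/2}$. A standard Gaussian has modulus at least $\frac12$ with probability above $0.6$. By Hoeffding's inequality, a given net point $v_0$ has $|\langle a_k,v_0\rangle|\ge\frac12$ for at least $m/2$ indices, except with probability $e^{-m/50}$. All these events hold for all $U$ and $v_0$, except with probability $|\M|^2(49^{2s}+1)e^{-m/50}\le0.01$.

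If a unit vector $v\in\R^U$ is within $\frac1{24}$ of $v_0$, then $\sum_k\langle a_k,v-v_0\rangle^2\le m/64$. So at most $m/4$ indices have $|\langle a_k,v-v_0\rangle|>\frac14$. This leaves at least $m/4$ indices with $|\langle a_k,v\rangle|\ge\frac14$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:product}}
\begin{proof}
Put $D=\lceil100\log d\rceil$, $m=sD$, $q=4/n$, $A^2=n/(96D)$ and $L=\kappa m$, where $\kappa$ is a large absolute constant. We may assume $48m\le n\le e^m$. Write $\ell=L/(2A)$, so that $s\ell^2=O(m^3/n)$.

\paragraph{Design and decoder}
Draw $t_{jl}$, for $j\in[d]$ and $l\in[D]$, independently and uniformly from $[A,2A]$. For each $l$, the coordinate $x_j$ equals $t_{jl}$ with probability $2q$ and $-2t_{jl}$ with probability $q$. Otherwise it is $0$. Its mean is zero and its variance is at most $24qDA^2=1$.

Let $\mathcal Y$ be the set of responses of modulus at least $L$. The \emph{candidates} for coordinate $j$ are the ratios $b=y/t_{jl}$ with $y\in\mathcal Y$ and $l\in[D]$. All of them have $|b|\ge\ell$. A candidate is \emph{accepted} if at least $D/2$ of the numbers $bt_{j1},\dots,bt_{jD}$ are within distance $3$ of $\mathcal Y$. Let $\hat\beta_j$ be an accepted candidate of least modulus, or $0$ if there is none.

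\paragraph{A typical sample}
Let $S=\supp\beta$. Write $X_{ij}=c_{ij}t_{j,l_{ij}}$ with $c_{ij}\in\{0,1,-2\}$. The variables $c_{ij},l_{ij},e_i$ are independent of the $t_{jl}$. Call sample $i$ \emph{active} if $c_{ij}\ne0$ for some $j\in S$. For $j\in S$, call it \emph{clean} for $(j,l)$ if $c_{ij}=1$, $l_{ij}=l$, $|e_i|\le1$, and $c_{ij'}=0$ for all other $j'\in S$.

The expected number of active samples is at most $12m$. Except with probability $e^{-4m}+2ne^{-L^2/2}$, at most $24m$ samples are active and all $|e_i|<L$. Then $\mathcal Y$ contains only active responses. A sample is clean for $(j,l)$ with probability at least $2q\cdot\frac23\cdot\frac34=q$. So, except with probability $s2^D(1-qD/2)^n\le se^{-D}$, each $j\in S$ has clean samples for at least $D/2$ values of $l$. We condition on values of $c_{ij},l_{ij},e_i$ with these properties, which hold with probability at least $0.95$.

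\paragraph{No wrong candidate is accepted}
Call a candidate $b$ for $j$ \emph{wrong} if $|b-\beta_j|\ge\ell$ and $|b+2\beta_j|\ge\ell$. Fix $j$, condition on the values $t_{j'l}$ for $j'\ne j$, and write $t_l=t_{jl}$. Each active response has the form $y_i=c_{ij}\beta_jt_{l_{ij}}+r_i$ with $r_i$ fixed. Fix one of the at most $24mD$ pairs $(i_0,l_0)$ that can define a candidate $b=y_{i_0}/t_{l_0}$. This $b$ depends on at most two of the $t_l$.

If $b$ is accepted, at least $D/2-2$ other indices $l$ are matched to an active sample $i$, in the sense that $|bt_l-y_i|\le3$. For each, choose one such $i$ and draw an arrow from $l$ to $l_{ij}$. Ignoring loops, a graph of out-degree at most one is $3$-colorable. So there is a set $J$ of at least $(D/2-2)/3\ge D/7$ of these indices such that each $l\in J$ is matched to a response involving no $t_{l'}$ with $l'\in J\setminus\{l\}$.

Fix $J$ and condition on the $t_l$ with $l\notin J$. This determines $b$, which we suppose to be a wrong candidate. The matching events for $l\in J$ are now independent. Each is a union of at most $24m$ conditions $|\alpha t_l-r|\le3$, with $r$ fixed and $\alpha\in\{b,\,b-\beta_j,\,b+2\beta_j\}$. Since $|\alpha|\ge\ell$, each event has probability at most $24m\cdot6/(\ell A)=288/\kappa$. The probability that any wrong candidate is accepted is thus at most
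\[ d\cdot24mD\cdot2^D(288/\kappa)^{D/7}\le0.05 \]
for large $\kappa$, because $m\le dD$ and $d\le e^{D/100}$.

\paragraph{Bound on the error}
Every accepted candidate is now at distance less than $\ell$ from $\beta_j$ or from $-2\beta_j$. If $\beta_j=0$ there is none, so $\hat\beta_j=0$. If $|\beta_j|\le4\ell$, the error is at most $13\ell$. If $|\beta_j|>4\ell$, all clean responses for $j$ lie in $\mathcal Y$. Any one of them gives a candidate $b$ with $|b-\beta_j|\le1/A\le\ell$. It is accepted, because $|bt_l-y_i|\le2+1$ whenever $i$ is clean for $(j,l)$. Candidates within $\ell$ of $-2\beta_j$ have larger modulus, so $|\hat\beta_j-\beta_j|<\ell$. Hence $\|\hat\beta-\beta\|_\infty\le13\ell$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:ensemble}}
Write $\theta=1+\sqrt2$. Every $\beta\in\F$ has $\|\beta\|^2\le6$, and $s\le h/\delta$.

\begin{proof}[Proof of (a)]
Equation~\eqref{eq:info} with $T=n^{1/3}$ gives $\mathbb I=O(n^{1/3})$. Fano's inequality then gives $n^*=\Omega(h^3)$.

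For the upper bound, put $D=\lceil6h/(\delta s)\rceil$, $m=sD=O(h)$ and $M=512m$. Draw integers $t_{jl}$, for $j\in[d]$ and $l\in[D]$, independently and uniformly from $V=\{M+1,\dots,2M\}$. Let
\[ \mathcal A(\beta)=\{\sqrt s\,\beta_jt_{jl}:\ j\in\supp\beta,\ l\in[D]\}\subseteq V\cup\theta V . \]
The sets $V$ and $\theta V$ are disjoint, and the points of their union are at least $1$ apart.

Let $\beta\ne\beta'$. After swapping them if necessary, $J=\{j:\beta_j\ne0,\ \beta_j\ne\beta'_j\}$ has at least $\delta s/2$ elements. Reveal the integers belonging to the two supports one at a time, ending with the $r=|J|D$ that belong to $J$. Each repeats an earlier value with conditional probability at most $2m/M=1/256$. So at least $r/4$ of the last $r$ are repeats with probability at most $2^r256^{-r/4}=2^{-r}\le2^{-3h}<e^{-2h}$. Otherwise at least $r/2$ of them have a value that occurs only once, and each of these gives a point of $\mathcal A(\beta)\setminus\mathcal A(\beta')$. By a union bound we can fix the $t_{jl}$ so that
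\begin{align}
\label{eq:sep}
|\mathcal A(\beta)\triangle\mathcal A(\beta')|\ge\delta m/4\qquad\text{for all distinct }\beta,\beta'\in\F .
\end{align}

Let $\lambda,\kappa$ be large integers depending on $\delta$, and take $n=4\lambda\kappa^2mM^2=O(h^3)$. For each $l$ and each sign, let $x_j=\pm\kappa\sqrt s\,t_{jl}$ with probability $\lambda/(2n)$. Otherwise $x_j=0$. The variance is at most $1$. Let $\hat{\mathcal A}$ be the set of points of $V\cup\theta V$ at distance less than $\frac12$ from some $|y_i|/\kappa$.

Each sample places a given point of $\mathcal A(\beta)$ in $\hat{\mathcal A}$ with probability at least $\lambda/(4n)$. A sample produces at most one point outside $\mathcal A(\beta)$. For this it must have at least two nonzero entries on $\supp\beta$, or one such entry and $|e_i|\ge\kappa/2$, or none and $|e_i|\ge\kappa M$. Hence
\[ \E|\hat{\mathcal A}\triangle\mathcal A(\beta)|\le me^{-\lambda/4}+\frac{\lambda^2m^2}n+\frac{4\lambda m}{\kappa^2}+2ne^{-\kappa^2M^2/2}\le\frac{\delta m}{100}, \]
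if we choose first $\lambda$ and then $\kappa$ large. With probability at least $0.9$ the difference has fewer than $\delta m/8$ points. By~\eqref{eq:sep}, the set $\mathcal A(\beta')$ nearest to $\hat{\mathcal A}$ then has $\beta'=\beta$.
\end{proof}

\begin{proof}[Proof of (b)]
Note that $\log h=\Theta(\log s)$. The lower bound adapts the moment matching method for Gaussian mixtures~\cite{GV} to cumulants.

\paragraph{Lower bound}
Fix a realization of the design, and suppose $n\le\exp(c\sqrt{h\log s})$ with $c\le1$. Put $\eta=(sn)^{-3}$ and $T=\sqrt{2\log(1/\eta)}$. Since $h\le s^{3/2}$, we have $T\le s^{2/5}/5$ for large $s$.

Let $\varphi_j$ be the characteristic function of $x_j$. For complex $|t|\le\frac12$, centering and the sub-Gaussian bound give
\[ |\varphi_j(t)-1|\le\E\big(e^{|tx_j|}-1-|tx_j|\big)\le2\,\E(\cosh|tx_j|-1)\le2(e^{1/8}-1)<\tfrac12 . \]
So $\Lambda_\beta(t)=\sum_j\log\varphi_j(\beta_jt)=\sum_{k\ge1}c_k(\beta)t^k$ is analytic and bounded by $s$ on $|t|\le\sqrt s/5$. Cauchy's estimate gives $|c_k(\beta)|T^k\le s^{1-k/10}$. On $[-T,T]$, the terms beyond $K=\lceil10\log(s/\eta)/\log s\rceil$ contribute at most $\eta$.

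Divide $\F$ into classes by rounding the real and imaginary parts of $c_k(\beta)T^k$, for $k\le K$, to multiples of $\eta/K$. The number of classes is at most
\[ (3sK/\eta)^{2K}=\exp\big(O(\log^2(sn)/\log s)\big)\le e^{h/2} \]
if $c$ is small. For $\beta,\beta'$ in one class, $|\Lambda_\beta-\Lambda_{\beta'}|\le4\eta$ on $[-T,T]$. Both functions have nonpositive real part there, so also $|e^{\Lambda_\beta}-e^{\Lambda_{\beta'}}|\le4\eta$.

The characteristic function of a response is $e^{-t^2/2}\prod_j\varphi_j(\beta_jt)$. By Fourier inversion, the two response densities differ by $O(\eta+e^{-T^2/2})=O(\eta)$ everywhere. Integrate this over $|y_i|\le\eta^{-1/3}$ and use $\E y_i^2\le7$ outside. The total variation distance is $O(\eta^{2/3})$, which is at most $1/(10n)$ for large $s$. So the laws of the $n$ samples are within $\frac1{10}$ of each other throughout a class. Comparing each with one representative of its class, we see that any decoder succeeds with probability at most $e^{h/2}/|\F|+\frac1{10}<\frac12$.

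\paragraph{Upper bound}
Now let $K=\lceil\sqrt{h/\log h}\,\rceil$, and draw $\omega_{jk}$ independently and uniformly from $[-1,1]$. Give $x_j$ the density
\[ \frac12\Big(1+\frac1K\sum_{k=1}^K\omega_{jk}L_{2k}(t)\Big),\qquad|t|\le1, \]
where $L_{2k}$ is the Legendre polynomial, which satisfies $|L_{2k}|\le1$ on this interval. The law is symmetric and supported in $[-1,1]$, hence sub-Gaussian. Each $L_{2k}$ is orthogonal to all polynomials of lower degree, and
\[ \gamma_k:=\frac12\int_{-1}^1t^{2k}L_{2k}(t)\,dt=\frac{4^k}{(4k+1)\binom{4k}{2k}}\ge20^{-k}. \]
Thus $\mu_k(\beta):=\E y_i^{2k}$ equals $(\gamma_k/K)\sum_j\beta_j^{2k}\omega_{jk}$ plus a function of $\beta$ and the $\omega_{jl}$ with $l<k$.

Put $\tau=e^{-2h/K}/(K(20s)^K)$. If $\beta_j\ne\beta'_j$, then $|\beta_j^{2k}-(\beta_j')^{2k}|\ge s^{-k}$. Given the coefficients of lower order, the event $|\mu_k(\beta)-\mu_k(\beta')|\le\tau$ therefore has probability at most $\tau K(20s)^k\le e^{-2h/K}$. It holds for all $k\le K$ with probability at most $e^{-2h}$. So we can fix the $\omega_{jk}$ such that any two members of $\F$ differ by more than $\tau$ in some $\mu_k$.

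The responses are sub-Gaussian with variance proxy $7$, so $\E y_i^{4k}\le(CK)^{2K}$ for $k\le K$. By Chebyshev's inequality, $n=\lceil40K(CK)^{2K}/\tau^2\rceil$ samples estimate all $K$ moments to within $\tau/2$ with probability at least $0.9$. This identifies $\beta$, and $\log n=O(h/K+K\log(sK))=O(\sqrt{h\log h})$.
\end{proof}

\begin{proof}[Proof of (c)]
Given $P$, the sufficient statistic takes $n+1$ values. The success probability is therefore at most $(n+1)/|\F|$, and $n^*\ge e^h/2-1$.

For the upper bound, let $x_j$ equal $\frac12$ with probability $2q_j/3$, equal $-1$ with probability $q_j/3$, and be $0$ otherwise, where $0\le q_j\le\bar q$. The probability $p_\beta$ of a positive label is affine in each $q_j$. With $\Phi$ the Gaussian distribution function, put $\psi(b)=\frac23\Phi(b/2)+\frac13\Phi(-b)-\frac12$. The entries on $\supp\beta\setminus\{j\}$ all vanish with probability at least $1-s\bar q$, so
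\[ |\partial p_\beta/\partial q_j-\psi(\beta_j)|\le2s\bar q . \]
We have $\psi'(b)=\frac13(\Phi'(b/2)-\Phi'(b))\ge cb^2$ on $[0,1]$. Hence $\beta_j\ne\beta_j'$ implies $|\psi(\beta_j)-\psi(\beta'_j)|\ge c_1s^{-3/2}$ for an absolute $c_1>0$. Take $\bar q=c_1s^{-5/2}/8$. Then the slope of $p_\beta-p_{\beta'}$ in $q_j$ has modulus at least $c_1s^{-3/2}/2$.

For independent uniform $q_j\in[0,\bar q]$, it follows that $\mathbb P(|p_\beta-p_{\beta'}|\le\tau)=O(s^4\tau)$. With $\tau=cs^{-4}e^{-2h}$, a union bound gives a choice of the $q_j$ for which all the $p_\beta$ are more than $\tau$ apart. The fraction of positive labels then identifies $\beta$ with probability at least $0.9$ from $O(\tau^{-2})=e^{O(h)}$ samples.
\end{proof}

\end{document}
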